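# A SHORT PROOF OF THE REGRET BOUND FOR DELAYED GRADIENT TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Implicit gradient transport for online mirror descent (IGT-OMD) trains a predictor on decisions whose outcomes arrive late. Over $T$ rounds with delay $d$ and inner-solver error $\epsilon$, its frozen variant has regret $O(\sqrt{T(1+d)}+T\epsilon^2)$. The existing proof estimates the squared error of the update direction and absorbs it using the curvature of the loss. How much of that analysis does the theorem need? We show that the errors due to delay and memory can be paid for directly, without squaring them or using curvature. The full theorem then follows by summing one inequality, and its assumption on memory geometry is not needed. The same accounting covers arbitrary delays and changing convex losses. A one-dimensional example shows that the one remaining use of curvature is necessary and has the best constant.

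## 1 INTRODUCTION

A shop forecasts demand, orders stock, and learns a week later what the order cost. Tuning the forecast to lower that cost (*decision-focused learning*) requires differentiating through the ordering problem. If the forecast has barely moved during the week, last week's order is still almost optimal for it, and the late gradient is almost current.

Anonymous (2027), which we call the *source paper*, analyzes an algorithm for this setting. The algorithm adds the gradient of each newly revealed loss to the changes in a buffer of older gradients (*gradient transport*). Its update direction has three errors: the inner solve is inexact, the decision is old, and the buffer adds corrections. The source paper squares all three and offsets them against the growth of the loss away from its minimizer (*quadratic growth*).

Which of these errors needs that treatment? Only the first does. At step size $\eta$, the other two have size $O(\eta d)$. Paying for them in full costs $O(T\eta d)$. At the prescribed step size, this is within the $O(1/\eta)$ term that the analysis of gradient descent already contains.

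**Contributions. (1) Shorten the proof.** We prove Theorem 1 of the source paper by summing one inequality, using none of that paper's results and one fewer assumption. **(2) Reuse the argument.** Unsquared errors can be counted step by step, which gives a bound for arbitrary delays and changing losses. **(3) Show what cannot be removed.** Quadratic growth is necessary for the $T\epsilon^2$ term, and our coefficient for that term is optimal.

### 1.1 Related Work

**Delayed bilevel learning.** The closest work is Appendix C of the source paper, the only earlier proof of this statement that we know. We keep its division of the direction error into three parts; Table 1 lists what changes. Amoh et al. (2026) state a related bound for IGT-OMD in terms of maximum queue length, assuming a strongly convex outer objective and a coupling condition. Gradient transport goes back to Arnold et al. (2019). The inner sensitivity estimate is standard (Ghadimi & Wang, 2018).

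**Delayed gradient descent.** Both the source proof and ours telescope the squared distance to the comparator, as in Zinkevich (2003). Charging delay linearly in the distance traveled is the usual method for single-level problems (Langford et al., 2009; Quanrud & Khashabi, 2015; Joulani et al., 2016). Ryabchenko et al. (2026) count each step once per pending outcome, as we do for Theorem 2. Our observation is that this charge also covers stale inner decisions and the whole transport buffer.

**Biased gradients.** Offsetting a persistent gradient error by a growth condition is also established; see Nedić & Bertsekas (2010) and Bolte et al. (2024, Theorem 3). We apply that idea to the solver error alone.

## 2 PROBLEM FORMULATION

### 2.1 Decisions, Delays, and Regret

We follow the notation of the source paper. Round $t$ has an inner objective $f_t$ and an outer loss $\ell_t$, which define

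$$w_t^\star(\theta)=\arg\min_w f_t(w;\theta),\qquad F_t(\theta)=\ell_t(w_t^\star(\theta),\theta).$$

The learner holds parameters $\theta_t\in\mathbb R^p$ and executes an approximation $w_t\in\mathbb R^q$ to $w_t^\star(\theta_t)$. The outcome is revealed $d_t\ge0$ rounds later. The arrivals, the pending rounds, and the longest queue so far are

$$A_t=\{s\le t:s+d_s=t\},\qquad Q_t=\{s\le t:s+d_s>t\},\qquad \bar q_t=\max_{u\le t}|Q_u|.$$

Let $\theta^\star$ minimize $\sum_{t\le T}F_t$ over a comparison set $\Omega$. Define

$$R_T^{\rm env}=\sum_{t=1}^T[F_t(\theta_t)-F_t(\theta^\star)],\qquad R_T^{\rm dec}=\sum_{t=1}^T[\ell_t(w_t,\theta_t)-F_t(\theta^\star)].\tag{1}$$

These regrets differ by the *execution gap* $E_T=\sum_{t\le T}[\ell_t(w_t,\theta_t)-F_t(\theta_t)]$. When the losses do not depend on $t$ (the *stationary* case), we drop their subscripts.

### 2.2 The Hypergradient

Write $H_s=\nabla^2_{ww}f_s$ and $J_s=\nabla^2_{w\theta}f_s$. Implicit differentiation of $\nabla_wf_s(w_s^\star(\theta);\theta)=0$ shows that $w_s^\star$ has derivative $-H_s^{-1}J_s$. By the chain rule,

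$$\nabla F_s(\theta)=\mathcal H_s(\theta,w_s^\star(\theta)),\qquad \mathcal H_s(\theta,w):=\big(\nabla_\theta\ell_s-J_s^\top H_s^{-1}\nabla_w\ell_s\big)(w,\theta).\tag{2}$$

## 3 THE FROZEN IGT-OMD UPDATE

**What does the algorithm compute?** When outcome $s$ arrives in round $t$, the learner stores $v_s=(H_s^{-1}\nabla_w\ell_s)(w_s,\theta_t)$. This defines the *frozen surrogate*

$$g_s(\theta)=\nabla_\theta\ell_s(w_s,\theta)-J_s(w_s,\theta)^\top v_s,$$

whose value on arrival is $g_s(\theta_t)=\mathcal H_s(\theta_t,w_s)$. The buffer $\mathcal B_t$ holds at most $B_{\max}$ indices that arrived before round $t$. Starting with an empty queue and buffer, the learner forms

$$h_t=\sum_{s\in A_t}\mathcal H_s(\theta_t,w_s)+c_t,\qquad c_t=\sum_{s\in\mathcal B_t}[g_s(\theta_t)-g_s(\theta_{t-1})],\tag{3}$$

and updates

$$\theta_{t+1}=\theta_t-\eta_th_t,\qquad \eta_t=\frac{c}{\sqrt{T(1+\beta\bar q_t)}},$$

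with fixed $c,\beta>0$. This is Algorithm 1 of the source paper with base rate $c/\sqrt T$.

**What happens at constant delay?** If all delays equal $d$, then $h_t=0$ for $t\le d$. Afterward, $A_t=\{t-d\}$ and $\bar q_t=d$. Thus, in every round,

$$\theta_{t+1}=\theta_t-\eta h_t,\qquad \eta=\frac{c}{\sqrt{T(1+\beta d)}}.\tag{4}$$

## 4 THEORETICAL ANALYSIS

**Assumptions.** Norms are Euclidean. The set $\Omega$ is convex and contains the iterates. A convex set $\mathcal W$ contains the executed decisions and the exact inner solutions.

**A1: Inner problem.** Each $f_t$ is $C^2$ near $\mathcal W\times\Omega$ and has a unique unconstrained minimizer in $w$. On $\mathcal W\times\Omega$, we have $H_t\succeq\mu_wI$ with $\mu_w>0$, and $\|J_t\|\le C_J$. The solver achieves $\|w_t-w_t^\star(\theta_t)\|\le\epsilon$.

**A2: Lipschitz gradients.** Each $\ell_t$ is $C^1$ near $\mathcal W\times\Omega$. Each $\mathcal H_t(\theta,\cdot)$ is $L_g$-Lipschitz on $\mathcal W$, and each $g_s$ is $L_S$-Lipschitz on $\Omega$.

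**A3: Outer problem.** In every round:

- (a) $F_t$ is convex and differentiable on $\Omega$, $\|\theta_t-\theta^\star\|\le D$, and $\|\nabla F_t(\theta_t)\|\le G_F$;
- (b) $\|h_t\|\le G$;
- (c) $F(\theta_t)-F(\theta^\star)\ge\frac{\mu_F}{2}\|\theta_t-\theta^\star\|^2$, where the losses are stationary and $\mu_F>0$.

The source theorem assumes all of these. Its fourth assumption, A4, bounds the alignment of the corrections by a coefficient $\rho$; we do not impose it. Set

$$\kappa_w=C_J/\mu_w,\qquad \kappa=L_g\kappa_w,\qquad L=\kappa+L_S.$$

As in the source paper, $O(\cdot)$ treats $D,G,G_F,\mu_F^{-1},L_g,L_S,\kappa_w$ as bounded independently of the horizon and the delays.

**What does a constant delay cost?** The first result is the source paper's main theorem, with an explicit bound.

**Theorem 1** (Regret at constant delay)**.** *Let the losses be stationary, let A1–A3 hold, and let every delay equal $d$, where $0\le B_{\max}\le d<T$. Then*

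$$R_T^{\rm env}\le dG_FD+\frac{D^2}{\eta}+T\eta\,(G^2+2DLGd)+\frac{2L_g^2}{\mu_F}T\epsilon^2=O\Big(\sqrt{T(1+d)}+T\epsilon^2\Big),\tag{5}$$

*and $R_T^{\rm dec}=R_T^{\rm env}+E_T$. If $E_T\le C_{\rm exec}T\epsilon^2$ with $C_{\rm exec}$ independent of $T$ and $d$, then $R_T^{\rm dec}$ has an upper bound of the same order. That bound is $o(T)$ when $d=o(T)$ and $\epsilon^2=o(1)$.*

**Takeaway.** The middle terms are the familiar tradeoff $1/\eta+T\eta(1+d)$, which the rate (4) balances. Since $\rho$ does not appear, the result covers every alignment, including the worst case $\rho=B_{\max}$. Curvature affects only the last term. Appendix A.1 contains the whole proof.

| Step | Source proof | This proof |
|---|---|---|
| Buffer corrections | Sum-of-squares estimate through A4 | Triangle inequality |
| Delay and memory errors | Squared, separated, and absorbed by Young's inequality and growth | Multiplied by $D$ |
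| Quadratic growth | Used for all three errors | Used for $\epsilon$ only |
| Summation | Mirror-descent lemma, then a sum of squared errors | One telescoping inequality |
| Final rate | Control of $(\kappa^2d^2+\rho L_S^2B_{\max})/(1+\beta d)$ | Substitution of $\eta$ |

Table 1: Differences between the two proofs. They share the inner sensitivity bound, the three-part error, the distance potential, and the estimate for the first $d$ rounds.

**Do the delays and losses have to be fixed?** The source paper lists stationarity, constant delay, and quadratic growth among its limitations. The linear charge for delay and memory depends on none of them.

**Theorem 2** (Arbitrary delays and changing losses)**.** *Let A1, A2, and A3(a) hold, with arbitrary delays and possibly changing losses. Suppose that in every round*

$$\|h_t\|\le G\max\{1,|A_t|\},\qquad |\mathcal B_{t+1}|\le1+\bar q_t.\tag{6}$$

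*Then*

$$R_T^{\rm env}=O\Big(\sqrt{T(1+\bar q_T)}+T\epsilon\Big).$$

*For stationary losses satisfying A3(c), the term $T\epsilon$ improves to $T\epsilon^2$. Without the buffer condition in (6), both bounds hold with an additional $O(B_{\max}\sqrt T)$.*

**Takeaway.** The longest queue takes the place of $d$. Condition (6) holds automatically in the setting of Theorem 1, and it allows a larger update when many outcomes arrive together. Appendix A.2 gives the proof.

**Can quadratic growth be dropped altogether?** It cannot, because a solver error of size $\epsilon$ can hide a slope of size $\epsilon$.

**Proposition 1** (The solver term is sharp)**.** *For each $\epsilon\in(0,1]$, there is a stationary problem satisfying A1–A3 with $D=G=G_F=L_g=\kappa_w=1$, $L_S=2$, and $\mu_F=2\epsilon$, on which, for every horizon and all delays,*

$$R_T^{\rm env}=T\epsilon=\frac{2L_g^2}{\mu_F}T\epsilon^2.$$

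**Takeaway.** With $d=0$ and $\epsilon=T^{-1/4}$, the regret is $T^{3/4}$. So no bound $O(\sqrt T+T\epsilon^2)$ holds independently of $\mu_F$. Letting $T\to\infty$ with $\epsilon$ and $d$ fixed shows that the factor $2$ in the last term of (5) is optimal. The corresponding factor in the source paper is $6$. Appendix A.3 gives the construction.

## 5 CONCLUSION

Frozen IGT-OMD is gradient descent with a direction error of size $O(\epsilon+\eta d)$. Its regret bound follows by paying for the $\eta d$ part directly and completing a square for the $\epsilon$ part. **Limitations and future work.** Like the source theorem, our results assume convex outer losses and bounded trajectories. They treat the corrections as errors, so they do not explain when transport helps. They also do not cover Adam or full re-evaluation.

## A COMPLETE PROOFS

Throughout, $x_t=\theta_t-\theta^\star$.

### A.1 Proof of Theorem 1

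The map $w^\star$ is $\kappa_w$-Lipschitz. Indeed, for $w=w^\star(\theta)$ we have $\nabla_wf(w;\theta)=0$, so the two derivative bounds in A1 give

$$\mu_w\|w-w^\star(\theta')\|\le\|\nabla_wf(w;\theta')\|\le C_J\|\theta-\theta'\|.\tag{7}$$

Let $t>d$. By (4), every step has length at most $\eta G$. Hence $w_{t-d}$ lies within $\epsilon+\kappa_wd\eta G$ of $w^\star(\theta_t)$, and each of the at most $d$ corrections has norm at most $L_S\eta G$. Comparing (3) with (2) gives $\|h_t-\nabla F(\theta_t)\|\le L_g\epsilon+LG\eta d$. With $r_t=F(\theta_t)-F(\theta^\star)$, it follows that

$$\begin{aligned}
\frac{\|x_t\|^2-\|x_{t+1}\|^2}{\eta}+\eta G^2
&\ge2\langle h_t,x_t\rangle\\
&\ge2r_t-2L_g\epsilon\|x_t\|-2DLG\eta d\\
&\ge r_t-\frac{2L_g^2\epsilon^2}{\mu_F}-2DLG\eta d.
\end{aligned}\tag{8}$$

The first line expands $\|x_t-\eta h_t\|^2$. The second uses convexity, $r_t\le\langle\nabla F(\theta_t),x_t\rangle$. The third uses $r_t\ge\frac{\mu_F}{2}\|x_t\|^2\ge2L_g\epsilon\|x_t\|-2L_g^2\epsilon^2/\mu_F$.

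Sum (8) over $d<t\le T$. Each of the first $d$ rounds has $r_t\le G_FD$ by convexity, so we obtain the inequality in (5). Its first three terms are $O(\sqrt{T(1+d)})$, because $d<T$ and $1/\eta=\Theta(\sqrt{T(1+d)})$. Adding $E_T$, as in (1), gives the statements about $R_T^{\rm dec}$. □

**Remark** (The source paper's finite bound)**.** Equation (16) of the source paper has the same overall order as (5), but its delay term can be smaller. It also follows from (8). Assumption A4 says that $\|c_t\|^2$ is at most $\rho$ times the sum of the squared norms of its terms. Under it, the direction error is at most $\delta=L_g\epsilon+\eta G(\kappa d+L_S\sqrt{\rho B_{\max}})$. Using (8) with $\delta$ in place of $L_g\epsilon$ and $0$ in place of $L$ gives

$$R_T^{\rm env}\le dG_FD+D^2/\eta+(T-d)\big(\eta G^2+2\delta^2/\mu_F\big).$$

Bounding $\delta^2$ by three times the sum of the squares of its three terms recovers that equation.

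### A.2 Proof of Theorem 2

**Counting steps.** Put $\Delta_t=\theta_{t+1}-\theta_t$ and $P=\sum_{t\le T}(1+\bar q_t)\|\Delta_t\|$. Each outcome arrives at most once, so (6) gives $\sum_t\|h_t\|\le2GT$. Therefore

$$P\le2GT\max_t(1+\bar q_t)\eta_t\le2cG\sqrt{\frac{T(1+\bar q_T)}{\min\{1,\beta\}}}.$$

The quantities $1/\eta_T$ and $|Q_T|\le\min\{T,\bar q_T\}$ are also $O(\sqrt{T(1+\bar q_T)})$. Three sums are controlled by $P$:

$$\sum_t\sum_{s\in A_t}\|\theta_t-\theta_s\|\le P,\qquad \sum_t\|c_t\|\le L_SP,\qquad \sum_t\eta_t\|h_t\|^2\le GP.\tag{9}$$

For the first, expand each displacement into steps; $\Delta_k$ occurs only for indices $s\in Q_k$. For the second, use $c_1=0$ and $\|c_{t+1}\|\le L_S|\mathcal B_{t+1}|\|\Delta_t\|$. For the third, $A_t\subseteq Q_{t-1}\cup\{t\}$ gives $\|h_t\|\le G(1+\bar q_t)$.

**Telescoping.** Expanding the update gives

$$\sum_t\langle h_t,x_t\rangle=\sum_t\frac{\|x_t\|^2-\|x_{t+1}\|^2}{2\eta_t}+\frac12\sum_t\eta_t\|h_t\|^2\le\frac{D^2}{2\eta_T}+\frac{GP}{2}.$$

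Here the rates do not increase, so the coefficients of $\|x_1\|^2,\dots,\|x_T\|^2$ are nonnegative and total $1/(2\eta_T)$. For $s\in A_t$ with $t\le T$, define

$$z_s=\langle\mathcal H_s(\theta_t,w_s),x_t\rangle+\kappa D\|\theta_t-\theta_s\|.$$

By (3) and (9),

$$\sum_sz_s\le Z:=\frac{D^2}{2\eta_T}+\Big(\frac G2+LD\Big)P.$$

**Bounding each round's regret.** For $s\in A_t$, estimate (7) applied to $f_s$ places $w_s$ within $\epsilon+\kappa_w\|\theta_t-\theta_s\|$ of $w_s^\star(\theta_t)$. Convexity, (2), and A2 then give

$$y_s:=F_s(\theta_t)-F_s(\theta^\star)\le z_s+L_g\epsilon\|x_t\|.\tag{10}$$

Convexity also gives $F_s(\theta_s)-F_s(\theta_t)\le G_F\|\theta_t-\theta_s\|$, and each round in $Q_T$ has regret at most $G_FD$. Summing,

$$R_T^{\rm env}\le G_FD|Q_T|+G_FP+Z+L_gDT\epsilon.$$

In the stationary case with A3(c), double (10) and subtract $y_s\ge\frac{\mu_F}{2}\|x_t\|^2$. Completing the square gives $y_s\le2z_s+2L_g^2\epsilon^2/\mu_F$, and hence

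$$R_T^{\rm env}\le G_FD|Q_T|+G_FP+2Z+\frac{2L_g^2}{\mu_F}T\epsilon^2.$$

These are the two claimed bounds. The buffer condition was used only in the second estimate of (9). Without it, $\sum_t\|c_t\|\le L_SB_{\max}\sum_t\|\Delta_t\|\le2cGL_SB_{\max}\sqrt T$, which gives the last claim. □

### A.3 Proof of Proposition 1

Take $\Omega=\mathcal W=[0,1]$ and

$$f(w;\theta)=\tfrac12(w-\theta)^2,\qquad \ell(w,\theta)=\epsilon\theta+\theta(w-\theta).$$

Then $w^\star(\theta)=\theta$, $F(\theta)=\epsilon\theta$, and $\theta^\star=0$. Since $H=1$ and $J=-1$,

$$\mathcal H(\theta,w)=\epsilon+w-\theta,\qquad g_s(\theta)=\epsilon+w_s+v_s-2\theta.$$

Thus $L_g=\kappa_w=1$ and $L_S=2$. The inequality $\epsilon\theta\ge\epsilon\theta^2$ on $\Omega$ gives $\mu_F=2\epsilon$.

Start at $\theta_1=1$, and let the solver return $w_t=\theta_t-\epsilon$. As long as the parameter has stayed at $1$, each arrival contributes $\mathcal H(1,1-\epsilon)=0$ and each correction vanishes. By induction, $\theta_t=1$ and $h_t=0$ for all $t$. So $D=G=G_F=1$ are valid bounds, and $R_T^{\rm env}=T\epsilon$. □
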